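# Sharp Guarantees for Profit-Nested Assortments under Marginal Distribution Models

Claude

*Autonomous unpublished manuscript*

We study assortment planning under the marginal distribution model (MDM), with continuous marginals and outside-option noise supported on the real line or an upper half-line. Sun, Ahipasaoglu and Li proved that the best profit-nested assortment earns half of the optimal profit. We raise this guarantee to $1/(1+\delta)$, where $\delta<1$ measures the non-convexity of individual products' choice probabilities and does not depend on profits. The bound determines exact worst-case ratios for several families. For the marginal exponential and multiple-discrete-choice models with exponents at least $b\in(0,1)$, the ratio is $1/(1+(1-b)b^{b/(1-b)})$. When all noise terms share a log-concave density, we give the ratio for each density. It is at least $4/5$, and at least $(2+\sqrt2)/4$ under symmetry; both constants are sharp. We also answer the question of whether one half is guaranteed against a clairvoyant firm. For marginal exponential models with common exponent $B$, it is guaranteed if and only if $B\le1$, and we find the exact ratio for every $B$. Finally, given a linear optimization oracle, we extend the ratio $1/2$ to all downward-closed constraints, up to an arbitrarily small loss. The ratio $1/(1+\delta)$ extends likewise when elasticities are at most one. We prove matching NP-hardness results under exponential marginals.

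*Key words*: assortment optimization, marginal distribution model, profit-nested assortment, approximation ratio, prophet inequality, log-concavity

## 1. Introduction

A firm that selects an assortment must weigh the sales a product attracts against the sales it diverts from more profitable products. A common rule is to offer every product whose unit profit reaches a threshold, and to use the best threshold. This *profit-nested heuristic* is optimal under the multinomial logit (MNL) model. Under general random utility models, however, it can lose almost all of the profit.

The marginal distribution model (MDM) extends MNL by allowing a different noise distribution for each alternative. In *A Unified Analysis for Assortment Planning with Marginal Distributions*, Sun, Ahipasaoglu and Li (henceforth Sun et al.) prove that the heuristic is a $1/2$-approximation under MDM. No larger constant holds over the whole class. Their worst-case example is extreme, though: the ratio between the noise scales of the products and of the outside option tends to infinity. Their guarantee drops from $1$ to $1/2$ as soon as a convexity condition fails, however slightly.

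We sharpen and extend their theorem by addressing four questions.

1. **Approximation Ratio.** How does the loss of the heuristic depend on the marginals?

   *Theorem 1 gives the ratio $1/(1+\delta)>1/2$ for every MDM satisfying the regularity condition of Section 2.1. The parameter $\delta$ is a maximum over single products, so losses do not accumulate as the catalog grows.*

2. **Tightness.** What are the exact ratios for common families of marginals?

   *Theorem 2 determines them for the marginal exponential and multiple-discrete-choice models in terms of the smallest exponent. Theorem 3 determines them when all alternatives share a log-concave noise density. In that case $1/2$ improves to $4/5$, with no restriction on utilities or profits.*

3. **Personalization.** Sun et al. (Section 4.2) ask whether one half is also guaranteed against the clairvoyant firm of Gallego and Berbeglia (2021). Is it?

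   *Theorem 4 shows that it is not: with $Q$ products the worst-case ratio is $1/Q$. If choice probabilities have elasticity at most $B$ with respect to the outside share, the exact ratio is $1/2$ for $B\le1$ and $1/(1+\frac{B\ln B}{B-1})$ for $B>1$.*

4. **Constraints.** Do the guarantees survive restrictions on the assortment?

   *Theorem 5 treats any downward-closed family with a linear optimization oracle. A threshold rule comes arbitrarily close to $1/2$, and to $1/(1+\delta)$ when elasticities are at most one. Theorem 6 shows that, for such families, it is NP-hard to beat the constant of Theorem 2 by a fixed amount.*

Section 2 reviews the model and earlier results. Section 3 treats the first two questions, Sections 4 and 5 treat the last two, and Section 6 concludes. Proofs appear in the appendix.

## 2. Literature Review

### 2.1. Marginal Distribution Models

The MDM is due to Natarajan et al. (2009) and was developed further by Mishra et al. (2014). Let $\mathcal Q=\{1,\dots,Q\}$ be the products and $0$ the outside option. Alternative $j$ has deterministic utility $v_j$, with $v_0=0$, and its noise term has c.d.f. $F_j$. We write $\bar F=1-F$. The following condition is in force throughout.

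**Assumption 1** *Every $F_j$ is continuous. The support of $F_0$ is $\mathbb R$ or a half-line $[\ell,\infty)$, and $F_0$ is strictly increasing on it.*

Define the *share curve* of product $j$ by
$$x_j(t)=\bar F_j\big(F_0^{-1}(1-t)-v_j\big)\quad(0<t<1),\qquad x_j(0)=0.$$
It is continuous and non-decreasing. We discard products whose curves vanish identically. For a nonempty assortment $S$, the outside share $t(S)$ is the unique root in $(0,1)$ of
$$t+\sum_{j\in S}x_j(t)=1,\tag{1}$$
and $j\in S$ is chosen with probability $x_j(t(S))$. This description is Proposition 1 of Sun et al., and we take it as the definition of the model. We set $t(\emptyset)=1$ and $s_j=t(\{j\})$. Adding products cannot increase the outside share, so $t(S)\le s_j<1$ for $j\in S$.

Two important special cases have curves
$$x_j(t)=\min\big\{1,\,(w_jt^{b_j}-c_j)^+\big\},\qquad w_j,b_j>0,\quad c_j\ge0.\tag{2}$$
The cap at $1$ is inactive on $[0,s_j]$, and we omit it when writing such curves.

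- In the marginal exponential model (MEM) with rates $\alpha_j$, we have $b_j=\alpha_j/\alpha_0$, $w_j=e^{\alpha_jv_j}$ and $c_j=0$. MNL is the case $b_j\equiv1$.
- In the multiple-discrete-choice (MDC) model of Huh and Li (2022), with satiation parameters $\sigma_j\in(0,1)$, we have $b_j=(1-\sigma_0)/(1-\sigma_j)$. Its instances with $c_j\equiv0$ coincide with the MEM (Sun et al., Theorems 1 and 2).

### 2.2. Product Assortment Problems

Product $j$ has unit profit $p_j>0$. Let $\Pi(S)=\sum_{j\in S}p_jx_j(t(S))$ and $\mathrm{OPT}=\max_S\Pi(S)$. List the distinct profits as $\pi_1>\dots>\pi_K$, and put
$$N_k=\{j:p_j\ge\pi_k\},\qquad t_k=t(N_k),\qquad R=\max_k\Pi(N_k),$$
with $N_0=\emptyset$ and $t_0=1$. The *worst-case ratio* of a class of instances is the infimum of $R/\mathrm{OPT}$ over it.

Under MNL, $R=\mathrm{OPT}$ (Talluri and van Ryzin 2004). For regular choice models, Berbeglia and Joret (2020) give tight bounds that deteriorate with the number and spread of the profits. Zhang et al. (2021) prove NP-hardness under MDC, and give a $1/2$-approximation and an approximation scheme. The closest work is Sun et al. They prove $R=\mathrm{OPT}$ under a convexity condition (their Theorem 4) and $R\ge\mathrm{OPT}/2$ in general (their Theorem 5). They also give knapsack-based approximation schemes for the unconstrained problem, whose outputs need not be profit-nested.

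Gallego and Berbeglia (2021) prove the factor $1/2$ against a clairvoyant for MNL and several other models, and show that it fails for Markov chain models. El Housni and Hennebelle (2026) obtain tight $1/2$ guarantees for threshold policies under MNL with random availability. Their Section 1.3 also describes related work of Gallego and coauthors on linear programming bounds and heuristics under downward-closed constraints.

Table 1 compares our guarantees with those of Sun et al.

| setting | Sun et al. | this paper |
|---|---|---|
| any MDM | $1/2$ | $1/(1+\delta)>1/2$ |
| MEM or MDC, all $b_j\ge b$, $b<1$ | $1/2$ | $1/(1+(1-b)b^{b/(1-b)})$, tight |
| common log-concave density | $1/2$ | $4/5$, tight |
| common symmetric log-concave density | $1/2$ | $(2+\sqrt2)/4$, tight |
| clairvoyant benchmark | open | $1/Q$, tight; exact under each elasticity bound |
| downward-closed constraints, linear oracle | not treated | $1/2-\eta$; $1/(1+\delta)-\eta$ if elasticities are at most 1 |

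**Table 1 Guarantees under MDM. The last row concerns Algorithm 1, for any $\eta>0$. The other rows concern the profit-nested heuristic.**

## 3. Product Assortment under MDM

### 3.1. An Improved Guarantee for the Profit-Nested Heuristic

We measure how far a share curve rises above its chords. The *defect* of product $j$ is
$$\delta_j=\sup\ \frac{s}{x_j(s)}\Big[x_j\big(\theta s+(1-\theta)r\big)-\theta x_j(s)-(1-\theta)x_j(r)\Big],\tag{3}$$
where the supremum runs over $\theta\in[0,1]$ and $0\le r\le s\le s_j$ with $x_j(s)>0$. Let $\delta=\max_j\delta_j$. This is a rescaled form of the lack of convexity that Aubin and Ekeland (1976) use to bound duality gaps.

**Theorem 1** *For every MDM and all unit profits,*
$$R\ \ge\ \frac{\mathrm{OPT}}{1+\delta},\qquad\text{and}\qquad 0\le\delta\le\max_js_j<1.$$

The proof is in Appendix A.1. It starts from the Lagrangian bound that Sun et al. use in the convex case, which is exact at the outside shares of two consecutive profit-nested assortments. We then compare the marginal unit profit with $R$. If it is at least $R$, we interpolate between these two assortments. Otherwise we interpolate toward outside share zero. This case distinction gives the factor $s$ in (3), which the exact constants of Section 3.3 require.

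Convex curves have $\delta=0$. Thus Theorem 1 contains both the half guarantee and the optimality of the heuristic for convex curves.

### 3.2. Exact Ratio under the MEM and the MDC Model

To prove tightness, we generalize the three-product example of Sun et al. (their Proposition 3). Call a class of share curves *rich* if some member passes through each point of $(0,1)^2$.

**Lemma 1** *Let $A$ be a nonempty set of products with curves in a rich class. Put $s=t(A)$ and $X=\sum_{j\in A}x_j$, and let $0<t<s$. Over instances formed by adding two products from the class to $A$ and choosing unit profits,*
$$\sup\frac{\mathrm{OPT}}R\ \ge\ 1+\frac{sX(t)}{X(s)}-t.$$

For $b\in(0,1)$, define
$$d(b)=\max_{0\le u\le1}(u^b-u)=(1-b)\,b^{b/(1-b)}.$$

**Theorem 2** *Let $b\in(0,1)$. If all curves have the form (2) with $b_j\ge b$, then $\delta\le d(b)$. The worst-case ratio of this class is exactly $1/(1+d(b))$, even when restricted to three products with $b_j=b$ and $c_j=0$.*

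Both proofs are in Appendix A.2. The ratio tends to $1$ as $b\to1$ and to $1/2$ as $b\to0$, and it equals $4/5$ at $b=1/2$. Hence the heuristic keeps 80% of the optimal profit in any MEM where no product's noise has more than twice the standard deviation of the outside option's. Under MDC we always have $b_j>1-\sigma_0$. The same 80% therefore holds whenever $\sigma_0\le1/2$, whatever the product parameters.

### 3.3. Exact Ratio under a Common Log-Concave Marginal

Now suppose $F_0=F_1=\dots=F_Q=F$, with arbitrary deterministic utilities. This setting corresponds to the additive perturbed utility model of Fudenberg et al. (2015). Define
$$\Delta(F)=\sup_{0<s\le1/2,\ h\ge0}\left[\frac{s}{1-s}\,\bar F\big(F^{-1}(s)+h\big)-\bar F\big(F^{-1}(1-s)+h\big)\right].\tag{4}$$

**Theorem 3** *Suppose all alternatives, including the outside option, have the same marginal $F$ with a log-concave density.*

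*(a) We have $\delta\le\Delta(F)$, and the worst-case ratio for this $F$ is exactly $1/(1+\Delta(F))$.*

*(b) This ratio is at least $4/5$. If the density is symmetric, it is at least $(2+\sqrt2)/4\approx0.854$.*

*(c) Neither constant in (b) can be increased.*

The proof is in Appendix A.3. A product with $v_j\le0$ has a convex curve and causes no loss. A product with $v_j>0$ has a concave curve, but it takes at least half of the market when offered alone, and this limits its defect.

The theorem covers normal, logistic, Gumbel and Laplace noise. Exponential noise gives $\Delta=0$, as expected from MNL. For logistic noise, (4) reduces to the maximum of $y^2(1-y)/((1+y^2)(1+y))$ over $y\in(0,1]$, and the ratio is numerically about $0.937$.

The next result shows that identical marginals alone do not suffice. It applies, for example, to Cauchy noise.

**Proposition 1** *Suppose all alternatives have the same marginal $F$, and $\bar F(y+h)/\bar F(y)\to1$ as $y\to\infty$ for every $h>0$. Then the worst-case ratio is exactly $1/2$.*

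The proof is in Appendix A.4.

## 4. Comparison with a Clairvoyant Firm

A clairvoyant firm sells each customer the most profitable product that she prefers to the outside option. In a random utility model (RUM), that product has profit $\pi_k$ with probability $t_{k-1}-t_k$. The clairvoyant profit is therefore
$$C=\sum_{k=1}^K\pi_k(t_{k-1}-t_k).\tag{5}$$
An MDM need not be a RUM, but (5) involves only choice probabilities, so we use it as the definition. Our counterexamples to the half guarantee are RUMs, so the negative answer does not depend on this convention.

We say that an MDM has *elasticities at most $B$* if each $x_j(t)/t^B$ is non-increasing on $(0,1)$. An MEM has this property when all $b_j\le B$. Put
$$\Lambda(B)=\begin{cases}2,&0<B\le1,\\[2pt] 1+\dfrac{B\ln B}{B-1},&B>1.\end{cases}$$

**Theorem 4** *(a) If elasticities are at most $B$, then $C\le\Lambda(B)R$.*

*(b) For each $B>0$, the supremum of $C/R$ over MEMs with $b_j\equiv B$ equals $\Lambda(B)$.*

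*(c) Every MDM satisfies $C\le QR$. For each $Q$, the supremum of $C/R$ over $Q$-product MEMs with a common exponent $B\ge1$ equals $Q$, where $B$ is allowed to vary.*

*(d) Every MEM with a common exponent $B\ge1$ is a RUM and satisfies $R=\mathrm{OPT}$.*

The proof is in Appendix A.5. For $B\le1$, part (a) can also be derived from the last-choice bound of Gallego and Berbeglia (2021). The new behavior occurs for $B>1$, where $\Lambda(B)>2$. There the half guarantee fails arbitrarily close to MNL, and by (d) no other assortment restores it.

The two benchmarks thus respond to opposite departures from MNL. Exponents below one create a gap to the optimal assortment, while exponents above one widen the gap to the clairvoyant.

## 5. Approximation Algorithm under Constraints

Let $\mathcal F$ be a downward-closed family of assortments. After deleting products that can never be offered, we may assume that it contains all singletons. Let $\mathrm{OPT}_{\mathcal F}=\max_{S\in\mathcal F}\Pi(S)$. A *linear oracle* returns a maximum-weight member of $\mathcal F$ for any nonnegative product weights.

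For $t\in(0,1)$ and $\mu>0$, obtain $S(t,\mu)$ by calling the oracle with weights $(p_j-\mu)^+x_j(t)$ and then deleting products with $p_j\le\mu$. Without constraints the oracle may return $\mathcal Q$, and the result is a profit-nested assortment.

**Algorithm 1** Threshold assortments under constraints

**Input** $\eta\in(0,1/4)$

1. Set $P\leftarrow\max_j\Pi(\{j\})$ and $e\leftarrow\eta P/Q$.
2. Let $\mathcal T$ consist of the points $\min\{t:p_jx_j(t)\ge ie\}$, for all $j$ and all integers $i\ge1$ with $ie\le\Pi(\{j\})$.
3. For each $t\in\mathcal T$ and each positive multiple $U$ of $\eta P$ with $U\le QP$, compute $S(t,U/(1-t))$ and $S(t,U)$.
4. **Return** the most profitable assortment computed.

**Theorem 5** *Algorithm 1 uses at most $2Q^3/\eta^2$ oracle calls, and a number of curve evaluations, curve inversions and profit evaluations that is polynomial in $Q$ and $1/\eta$. For every MDM, it earns at least $(\frac12-2\eta)\mathrm{OPT}_{\mathcal F}$. If elasticities are at most one, it earns at least $(\frac1{1+\delta}-2\eta)\mathrm{OPT}_{\mathcal F}$.*

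The proof is in Appendix B.1. It splits profit into a threshold part and a surplus part, as in the prophet inequality of Samuel-Cahn (1984). For fixed $t$ the problem is a budgeted maximization. Lagrangian methods for such problems, including factors near $1/2$, are known (Badanidiyuru et al. 2011, Kulik et al. 2015). Here the budget never has to be repaired, because an overloaded assortment simply has a smaller outside share.

For an MEM with all $b_j\in[b,1]$, Theorems 2 and 5 give a ratio arbitrarily close to $1/(1+d(b))$. Under general constraints, this constant is also a computational barrier.

**Theorem 6** *Fix a rational $b\in(0,1)$ and $\zeta>0$. There is a class of instances, with MEM curves $w_jt^b$ and downward-closed families whose linear oracle runs in polynomial time, on which it is NP-hard to find a feasible assortment earning at least $\big(\frac1{1+d(b)}+\zeta\big)\mathrm{OPT}_{\mathcal F}$.*

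Letting $b\to0$ shows that the constant $1/2$ in Theorem 5 is also best possible unless P = NP. The proof is in Appendix B.2. It hides good assortments from linear optimization, in the spirit of the query lower bounds of Badanidiyuru et al. (2011) and Bruggmann and Zenklusen (2017). The use of list decoding to turn such constructions into computational hardness is due to Dobzinski and Vondrák (2012).

## 6. Conclusion

Under MDM, the loss of the profit-nested heuristic is controlled by the largest defect of a single product. This gives exact ratios for the MEM, the MDC model and common log-concave marginals. Against a clairvoyant firm, the relevant quantity is instead an upper bound on elasticities. We have not determined the exact ratios for general log-concave marginals with unequal scales. Nor have we determined the best constrained ratio as a function of the elasticities when they may exceed one.

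## References

Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* 1(3):225–245.

Badanidiyuru A, Dobzinski S, Oren S (2011) Optimization with demand oracles. arXiv:1107.2869.

Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82(4):681–720.

Bruggmann S, Zenklusen R (2017) Submodular maximization through the lens of linear programming. arXiv:1711.11316.

Dobzinski S, Vondrák J (2012) From query complexity to computational complexity. *Proceedings of the 44th ACM Symposium on Theory of Computing*.

El Housni O, Hennebelle U (2026) A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

Feller W (1971) *An Introduction to Probability Theory and Its Applications*, volume II (Wiley).

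Fudenberg D, Iijima R, Strzalecki T (2015) Stochastic choice and revealed perturbed utility. *Econometrica* 83(6):2371–2409.

Gallego G, Berbeglia G (2021) Bounds, heuristics, and prophet inequalities for assortment optimization. arXiv:2109.14861.

Guruswami V, Sudan M (1999) Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* 45(6):1757–1767.

Huh WT, Li H (2022) Optimal pricing under multiple-discrete customer choices and diminishing return of consumption. *Operations Research* 70(2):905–917.

Kulik A, Shachnai H, Tamir G (2015) On Lagrangian relaxation and reoptimization problems. arXiv:1512.06736.

Mishra VK, Natarajan K, Padmanabhan D, Teo CP, Li X (2014) On theoretical and empirical aspects of marginal distribution choice models. *Management Science* 60(6):1511–1531.

Natarajan K, Song M, Teo CP (2009) Persistency model and its applications in choice modeling. *Management Science* 55(3):453–469.

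Prékopa A (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34:335–343.

Samuel-Cahn E (1984) Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12(4):1213–1216.

Sun Z, Ahipasaoglu SD, Li X. A unified analysis for assortment planning with marginal distributions. Working paper, Optimization Online.

Talluri K, van Ryzin G (2004) Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50(1):15–33.

Zhang H, Piri H, Huh WT, Li H (2021) Assortment optimization under multiple-discrete customer choices. SSRN 3988982.

# Appendix

We repeatedly use the following consequence of (1). For every assortment $S$ and every real $\mu$,
$$\Pi(S)=\mu\big(1-t(S)\big)+\sum_{j\in S}(p_j-\mu)\,x_j(t(S)).\tag{6}$$
Let $G_k=\sum_{j\in N_{k-1}}(p_j-\pi_k)x_j$. This function is nonnegative and non-decreasing, and $G_1\equiv0$. Taking $\mu=\pi_k$ in (6) gives
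$$\Pi(N_k)=\pi_k(1-t_k)+G_k(t_k),\qquad \Pi(N_{k-1})=\pi_k(1-t_{k-1})+G_k(t_{k-1}).\tag{7}$$

## A. Proofs for Profit-Nested Assortments

### A.1. Proof of Theorem 1.

**Proof.** The bracket in (3) vanishes at $\theta=0$. It is at most $x_j(s)$ because $x_j$ is nonnegative and non-decreasing. Hence $0\le\delta_j\le s_j<1$.

For $0\le r\le s\le s_j$ with $s>0$, and $t=\theta s+(1-\theta)r$, definition (3) gives
$$x_j(t)\le\theta x_j(s)+(1-\theta)x_j(r)+\delta\,\frac{x_j(s)}s.\tag{8}$$
This also holds when $x_j(s)=0$, since every term then vanishes. Taking $r=0$ yields
$$x_j(t)\le\frac{t+\delta}{s}\,x_j(s)\qquad(0\le t\le s).\tag{9}$$

Let $S$ be nonempty and put $t=t(S)$. Since $t_K\le t<t_0$, there is a $k$ with $t_k\le t<t_{k-1}$. Write $\mu=\pi_k$, $r=t_k$, $s=t_{k-1}$, $G=G_k$ and $L(u)=\mu(1-u)+G(u)$. Because $G=\sum_j(p_j-\mu)^+x_j$, identity (6) gives $\Pi(S)\le L(t)$.

If $k=1$, then $L(t)\le\pi_1(1-t_1)\le R$. Suppose $k\ge2$. Every $j\in N_{k-1}$ has $s\le s_j$, so (8) and (9) hold with $G$ in place of $x_j$. By (7), $L(r)\le R$ and $L(s)\le R$. In particular,
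$$G(s)\le R-\mu(1-s).\tag{10}$$

*Case 1: $\mu\ge R$.* Then (10) gives $G(s)\le Rs$. Write $t=\theta s+(1-\theta)r$. Since $L-G$ is affine, (8) gives
$$L(t)\le\theta L(s)+(1-\theta)L(r)+\delta\,G(s)/s\le(1+\delta)R.$$

*Case 2: $\mu<R$.* Let $\rho=\min\{1,(t+\delta)/s\}$. Monotonicity and (9) give $G(t)\le\rho G(s)$. By (10),
$$L(t)\le\rho R+\mu\big[(1-t)-\rho(1-s)\big].$$
The bracket is nonnegative because $t\le s$ and $\rho\le1$. Replacing $\mu$ by $R$, we obtain
$$L(t)\le R(1-t+\rho s)\le(1+\delta)R.$$

In both cases $\Pi(S)\le(1+\delta)R$. ■

### A.2. Proofs of Lemma 1 and Theorem 2.

**Proof of Lemma 1.** Note that $X(s)=1-s$, so $1-t-X(t)\in(0,1)$. For $\epsilon\in(0,1)$, add products $i$ and $i'$ with
$$x_i(t)=1-t-X(t),\qquad x_{i'}(\epsilon)=1-\epsilon.$$
Give both unit profit $1$, and give the products of $A$ unit profit $1/(1-s)$. By (6), an assortment that contains $A$ and has outside share $u$ earns $1-u+sX(u)/X(s)$.

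There are two profit-nested assortments. The set $A$ earns $1$. The full set has outside share at most $\epsilon$, so it earns at most $1+sX(\epsilon)/X(s)$. Thus $R\to1$ as $\epsilon\to0$. The set $A\cup\{i\}$ has outside share $t$ and earns $1-t+sX(t)/X(s)$. ■

**Proof of Theorem 2.** Let $0\le r<s\le s_j$ and $\theta\in(0,1]$; the remaining cases contribute zero to (3). Put $t=r+\theta(s-r)$. Since $b<1$ and $r\ge\theta r$,
$$t^b-r^b=\theta\int_0^{s-r}b(r+\theta u)^{b-1}du\le\theta\int_0^{s-r}b(\theta r+\theta u)^{b-1}du=\theta^b(s^b-r^b).$$
Hence $t^b=\theta's^b+(1-\theta')r^b$ for some $\theta'\in[0,\theta^b]$.

On $[0,s_j]$ we have $x_j(u)=\psi(u^b)$, where $\psi(z)=(w_jz^{b_j/b}-c_j)^+$ is convex. The bracket in (3) is therefore at most
$$(\theta'-\theta)\big(x_j(s)-x_j(r)\big)\le(\theta^b-\theta)\,x_j(s)\le d(b)\,x_j(s).$$
So $\delta\le d(b)$, and Theorem 1 gives the guarantee.

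For tightness, the class of curves $wt^b$ with $w>0$ is rich. Apply Lemma 1 to a single product with outside share $s$, taking $t=us$ with $u=b^{1/(1-b)}$. The resulting bound is $1+s(u^b-u)=1+s\,d(b)$. Let $s\to1$. ■

### A.3. Proof of Theorem 3.

**Proof.** Let $f$ be the density. We use two standard facts (Prékopa 1973): $F$ and $\bar F$ are log-concave, and a convolution of log-concave densities is log-concave.

*(a)* Put $\lambda=F^{-1}(1-t)$, which decreases in $t$. The curve $x_j$ is locally absolutely continuous on $(0,1)$, with derivative $f(\lambda-v_j)/f(\lambda)$ almost everywhere. By log-concavity, this ratio is non-increasing in $\lambda$ if $v_j\le0$ and non-decreasing in $\lambda$ if $v_j>0$. In the first case $x_j$ is convex and $\delta_j=0$.

Suppose $v_j>0$, so that $x_j$ is concave. Since $x_j(0)=0$, we have $x_j(r)\ge(r/s)x_j(s)$ for $r\le s$. Substituting this in (3) gives
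$$\delta_j\le\sup_{0<t\le s\le s_j}\left[\frac{s\,x_j(t)}{x_j(s)}-t\right].$$
Fix such $s$ and $t$. We have $s\le x_j(s)\le1-s$, and hence $s\le1/2$. Let $a=F^{-1}(1-s)$ and $c=F^{-1}(s)\le a$, and write $t=\bar F(a+h)$ with $h\ge0$.

From $\bar F(a-v_j)=x_j(s)\le1-s=\bar F(c)$ we get $a-v_j\ge c$. Log-concavity of $\bar F$ now gives
$$\frac{x_j(t)}{x_j(s)}=\frac{\bar F(a-v_j+h)}{\bar F(a-v_j)}\le\frac{\bar F(c+h)}{\bar F(c)}=\frac{\bar F(c+h)}{1-s}.\tag{11}$$
Thus $\delta\le\Delta(F)$, and Theorem 1 gives the guarantee.

Conversely, the curves obtained by varying the utility form a rich class. A product with utility $a-c$ has outside share $s$ when offered alone, and it attains equality in (11). Applying Lemma 1 for each $s\le1/2$ and $h>0$ gives $\sup\mathrm{OPT}/R\ge1+\Delta(F)$.

*(b)* Keep the notation above and put $u=s/(1-s)\le1$. The bracket in (4) is $u\bar F(c+h)-t$. Log-concavity of $F$ and $c\le a$ give
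$$\frac{F(c+h)}{s}\ge\frac{F(a+h)}{1-s}=\frac{1-t}{1-s}.$$
Therefore $\bar F(c+h)\le1-u(1-t)$, and
$$u\bar F(c+h)-t\le u-u^2-(1-u^2)t\le\tfrac14.$$

If $f$ is symmetric, translate it to be even; this does not change (4). Then $c=-a$, and $f(y)$ is non-increasing in $|y|$. So $f(c+y)\ge f(a+y)$ for all $y\ge0$. Integrating over $y\in[0,h]$ gives $(1-s)-\bar F(c+h)\ge s-t$. Hence
$$u\bar F(c+h)-t\le u(1-2s)-(1-u)t\le3-2(1-s)-\frac1{1-s}\le3-2\sqrt2.$$
The corresponding ratios are $4/5$ and $1/(4-2\sqrt2)=(2+\sqrt2)/4$.

*(c)* For $F(y)=\min\{e^y,1\}$, the bracket in (4) equals $1/4$ at $s=1/3$ and $h=\ln(3/2)$. For the uniform law on $[0,1]$, it equals $3-2\sqrt2$ at $s=h=1-1/\sqrt2$.

These two laws are bounded above, so convolve each with a centered normal law of small variance. The results satisfy Assumption 1 and are log-concave, and the second is symmetric. As the variance tends to zero, the c.d.f.s converge uniformly and the quantiles converge. The brackets at the same $s$ and $h$ therefore converge to the values above, and (a) completes the proof. ■

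### A.4. Proof of Proposition 1.

**Proof.** Fix $0<t<s<1$, and put $a=F^{-1}(1-s)$ and $h=F^{-1}(1-t)-a$. Define $y_n$ by $\bar F(y_n)=(1-s)/n$, so that $y_n\to\infty$. Let $A$ consist of $n$ products of utility $a-y_n$. Then $t(A)=s$ and
$$X(t)/X(s)=\bar F(y_n+h)/\bar F(y_n)\to1.$$
Lemma 1 gives $\sup\mathrm{OPT}/R\ge1+s-t$. Let $s\to1$ and $t\to0$. Theorem 1 gives the reverse bound. ■

### A.5. Proof of Theorem 4.

**Proof.** For $t\in(0,1]$, define
$$W(t)=\frac{1-t}{t^B},\qquad g(t)=-\frac1{W'(t)}=\frac{t^{B+1}}{B-(B-1)t},\qquad \varphi(t)=\frac{B}{B-(B-1)t}.$$
The function $W$ decreases from $\infty$ to $0$, and the derivative of $t^{-B}$ with respect to $W$ is $\varphi(t)$. For $B\ge1$ we will use three facts:

- $g$ increases from $0$ to $1$.
- $\varphi$ is non-decreasing in $t$, so $t^{-B}$ is a concave function of $W$.
- $1+\int_0^1\varphi(t)\,dt=\Lambda(B)$.

*(a)* Elasticities at most $B<1$ are also at most $1$, so we may assume $B\ge1$. The hypothesis gives $G_k(t_k)/t_k^B\ge G_k(t_{k-1})/t_{k-1}^B$. With (7), this yields
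$$\frac{\Pi(N_k)}{t_k^B}-\frac{\Pi(N_{k-1})}{t_{k-1}^B}\ge\pi_k\big(W(t_k)-W(t_{k-1})\big).\tag{12}$$
Let $\pi(u)=\pi_k$ on $(t_k,t_{k-1}]$ and $\pi(u)=0$ on $(0,t_K]$. Define
$$\Phi(t)=\int_t^1\frac{\pi(u)}{g(u)}\,du.$$
Summing (12) gives $\Phi(t_k)\le Rt_k^{-B}$ for $k=0,\dots,K$.

Between consecutive points $t_k$, the function $\Phi$ is affine in $W$, while $t^{-B}$ is concave in $W$. Below $t_K$, $\Phi$ is constant. Hence $\Phi(t)\le Rt^{-B}$ on all of $(0,1]$. By Fubini's theorem and integration by parts,
$$C=\int_0^1\pi(u)\,du=\int_0^1\Phi(t)g'(t)\,dt\le R\int_0^1t^{-B}g'(t)\,dt=R\Big(1+\int_0^1\varphi(t)\,dt\Big)=\Lambda(B)R.$$

*(b)* Given $1=u_0>u_1>\dots>u_Q>0$, take curves $w_kt^B$ and unit profits defined by
$$w_k=W(u_k)-W(u_{k-1}),\qquad p_1=\frac{u_1^{-B}}{w_1}=\frac1{1-u_1},\qquad p_k=\frac{u_k^{-B}-u_{k-1}^{-B}}{w_k}\quad(k\ge2).$$
The set $\{1,\dots,k\}$ has total weight $W(u_k)$, so its outside share is $u_k$. Its profit is $u_k^B\sum_{i\le k}p_iw_i=1$. Whenever $p_1\ge\dots\ge p_Q$, it follows that
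$$R=1,\qquad C=1+\sum_{k=2}^Qp_k(u_{k-1}-u_k).\tag{13}$$

Let $B\ge1$. Cauchy's mean value theorem gives points $\xi_k\in(u_k,u_{k-1})$ with $p_k=\varphi(\xi_k)$ for $k\ge2$, and $p_1>(u_1^{-B}-1)/w_1=\varphi(\xi_1)$. So the profits are non-increasing. With $u_k=1-k/(Q+1)$ and $Q\to\infty$, the sum in (13) tends to $\int_0^1\varphi(t)\,dt$.

For $B<1$, take $Q=2$ and let $u_2\to0$. Then $p_2\to1<p_1$, so (13) eventually applies and $C\to1+u_1$. Now let $u_1\to1$.

*(c)* Each term of (5) is at most $\pi_k(1-t_k)\le\Pi(N_k)\le R$, so $C\le QR$.

For tightness, use the construction in (b) with $u_k=1-\epsilon^{Q+1-k}$ for $k\ge1$. As $B\to\infty$, we have $(u_k/u_{k-1})^B\to0$, and therefore $p_k\to1/(1-u_k)$. By (13), $C\to1+(Q-1)(1-\epsilon)$. Let $\epsilon\to0$.

*(d)* Each curve is convex on $[0,s_j]$, so $R=\mathrm{OPT}$ by Theorem 1.

Let $T:[0,\infty)\to(0,1]$ be the inverse of $W$. Then $t(S)=T(w(S))$, where $w(S)=\sum_{j\in S}w_j$. Since $T'=-g(T)$, we have $(-1)^nT^{(n)}=h_n(T)$, where $h_0(t)=t$ and $h_{n+1}=g\,h_n'$. Moreover,
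$$g(t)=t^{B+1}\sum_{i\ge0}\frac{(B-1)^i}{B^{i+1}}\,t^i.$$
By induction, $h_n(t)$ is $t^{nB+1}$ times a power series with nonnegative coefficients and radius of convergence greater than one. Thus $T$ is completely monotone, and $T(0)=1$. Bernstein's theorem (Feller 1971, Section XIII.4) states that such a function has the form $T(w)=\mathbb E\,e^{-wZ}$ for a random variable $Z\ge0$.

Let $Y_j$ be exponential with rate $w_j$, with all $Y_j$ and $Z$ independent. Give product $j$ utility $-Y_j$, and give the outside option utility $-Z$. The outside option is chosen with probability $\mathbb E\,e^{-w(S)Z}=t(S)$. The index attaining $\min_{j\in S}Y_j$ is independent of that minimum. So $j\in S$ is chosen with probability $(1-t(S))\,w_j/w(S)=w_jt(S)^B$, as required. ■

## B. Proofs for the Constrained Problem

### B.1. Proof of Theorem 5.

We first analyze a single oracle call.

**Lemma 2** *Let $S^*\in\mathcal F$ and $t\in(0,1)$ satisfy $t+\sum_{j\in S^*}x_j(t)\le1$. Put $V=\sum_{j\in S^*}p_jx_j(t)$.*

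*(a) If $0<U\le V/2$, then $\Pi\big(S(t,U/(1-t))\big)\ge U$.*

*(b) If elasticities are at most one and $0<U\le V/(1+\delta)$, then $\Pi(S(t,U))\ge U$.*

**Proof of Lemma 2.** Let $\mu=U/(1-t)$ in (a) and $\mu=U$ in (b). Write $S=S(t,\mu)$, $s=t(S)$ and $H=\sum_{j\in S}(p_j-\mu)x_j$. All coefficients of $H$ are positive, and (6) gives $\Pi(S)=\mu(1-s)+H(s)$. By optimality of the oracle's answer,
$$H(t)\ge\sum_{j\in S^*}(p_j-\mu)x_j(t)\ge V-\mu(1-t).$$
The right side is positive in both parts, so $S$ is nonempty.

*(a)* Here $H(t)\ge U$. If $s\le t$, then $\mu(1-s)\ge U$. If $s>t$, then $H(s)\ge H(t)\ge U$.

*(b)* Here $H(t)\ge U(t+\delta)$. If $s\le t$, the elasticity bound gives $H(s)\ge(s/t)H(t)\ge Us$. If $s>t$, then (9) applies to each $j\in S$ and gives $H(s)\ge sH(t)/(t+\delta)\ge Us$. Either way, $\Pi(S)\ge U(1-s)+Us=U$. ■

**Proof of Theorem 5.** There are at most $Q^2/\eta$ points in $\mathcal T$ and at most $Q/\eta$ values of $U$. This gives the stated counts.

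Let $S^*$ be optimal, and put $t^*=t(S^*)$. Each $j\in S^*$ has $p_jx_j(t^*)\le\Pi(\{j\})$. Therefore $P\le\mathrm{OPT}_{\mathcal F}\le QP$.

Some $j\in S^*$ has $p_jx_j(t^*)\ge P/Q\ge e$, so $\mathcal T$ contains a point not exceeding $t^*$. Let $t$ be the largest such point. For $j\in S^*$, put $i=\lfloor p_jx_j(t^*)/e\rfloor$. If $i\ge1$, the point of $\mathcal T$ indexed by $(j,i)$ is at most $t^*$, and hence at most $t$. In all cases, then,
$$p_jx_j(t)\ge ie\ge p_jx_j(t^*)-e.$$
Thus Lemma 2 applies to $(S^*,t)$, with $(1-\eta)\mathrm{OPT}_{\mathcal F}\le V\le QP$.

Let $\rho=1/2$ in general, and $\rho=1/(1+\delta)$ under the elasticity bound. The largest multiple $U$ of $\eta P$ with $U\le\rho V$ satisfies
$$U\ge\rho V-\eta P\ge(\rho-2\eta)\mathrm{OPT}_{\mathcal F}>0.$$
The algorithm tries this pair $(t,U)$, and Lemma 2 gives the result. ■

### B.2. Proof of Theorem 6.

We use the following theorem of Guruswami and Sudan (1999). Given $n'$ distinct points of $\mathbb F_q^2$ and a degree bound $\nu\ge1$, all polynomials of degree at most $\nu$ whose graphs contain more than $\sqrt{\nu n'}$ of the points can be listed in time polynomial in $n'$, $\nu$ and $q$. The points need not have distinct first coordinates.

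**Proof.** We reduce from SAT. The construction uses a rational $\omega>0$ and a number $\epsilon\le1/4$ that is a power of $1/2$. Both depend only on $b$ and $\zeta$, and are chosen in Step 2.

*Step 1: The instance.* Take a formula with $\nu$ variables. Put $\gamma=\epsilon^3/8$, and let $q$ be the least power of two with $q\ge\nu/\gamma^4$. Put $n=q^3$ and $m=\epsilon^2n$. The products form two disjoint copies $\mathcal H$ and $\mathcal L$ of $\mathbb F_q^3$.

- Products in $\mathcal H$ have $w_j=\epsilon/n$ and $p_j=1/\epsilon$.
- Products in $\mathcal L$ have $w_j=\omega/(\epsilon n)$ and $p_j=1$.

Fix sets $I_{\mathcal H},I_{\mathcal L}\subset\mathbb F_q$ of sizes $(1-2\epsilon)q$ and $\epsilon q$. For $z\in\{0,1\}^\nu$, let $f_z(\xi)=\sum_iz_i\xi^{i-1}$. For each $\mathcal J\in\{\mathcal H,\mathcal L\}$, the set $T_z$ contains the product $(\xi,\alpha,\beta)\in\mathcal J$ exactly when $\alpha f_z(\xi)+\beta\in I_{\mathcal J}$. Then
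$$|T_z\cap\mathcal H|=(1-2\epsilon)n,\qquad |T_z\cap\mathcal L|=\epsilon n.$$

Call $S$ *basic* if $|S\cap\mathcal H|\le m$ or $|S\cap\mathcal L|\le m$. Let $\mathcal F$ consist of the basic sets and all subsets of the sets $T_z$ for satisfying assignments $z$. This family is downward-closed and is specified by the formula.

*Step 2: The profit gap.* In any assortment $S$, the products of $\mathcal H$ earn at most $|S\cap\mathcal H|/n$. Those of $\mathcal L$ earn at most $\min\{1,\omega|S\cap\mathcal L|/(\epsilon n)\}$. So a basic set earns at most $1+\max\{\epsilon^2,\omega\epsilon\}$.

The set $T_z$ earns $(1-2\epsilon+\omega)t^b$, where $t+(\omega+\epsilon(1-2\epsilon))t^b=1$. This value does not depend on $n$ or $z$. As $\epsilon\to0$, it tends to $1+u^b-u$, where $u+\omega u^b=1$.

Choose $\omega$ so that $u^b-u$ is close to $d(b)$, and then choose $\epsilon$ small. We can thereby ensure that every basic set earns less than $\big(\frac1{1+d(b)}+\zeta\big)\Pi(T_z)$. An algorithm with the stated guarantee then returns a non-basic set if and only if the formula is satisfiable.

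*Step 3: The linear oracle.* It remains to maximize given weights $a_j\ge0$ over $\mathcal F$ in polynomial time. The best basic set is found by sorting. It therefore suffices to list every $z$ for which $T_z$ outweighs all basic sets, and to test each listed $z$ against the formula.

Let $\tau$ be the $m$th largest weight. Define
$$a'_j=\min\{a_j,\tau\},\qquad E=\sum_j(a_j-\tau)^+,\qquad M=\max\{a'(\mathcal H),a'(\mathcal L)\}\ge m\tau/2.$$
The union of the $m$ heaviest products with $\mathcal H$ is basic, and so is their union with $\mathcal L$. Hence some basic set has weight at least $E+M$.

Since $a(T_z)\le E+a'(T_z)$, we need only list those $z$ with $a'(T_z)>M$. There are none if $\tau=0$. Otherwise each such $z$ satisfies
$$a'(T_z)-(1-2\epsilon)a'(\mathcal H)-\epsilon a'(\mathcal L)>\epsilon M\ge\epsilon^3q^3\tau/2.\tag{14}$$

For $y\in\mathbb F_q$, define a vector $\mathbf e_y$ with $2q^2$ real coordinates by
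$$\mathbf e_y(\mathcal J,\alpha,\beta)=\mathbb 1\{\alpha y+\beta\in I_{\mathcal J}\}-|I_{\mathcal J}|/q.$$
For $y\ne y'$, the map $(\alpha,\beta)\mapsto(\alpha y+\beta,\alpha y'+\beta)$ is a bijection of $\mathbb F_q^2$. So these vectors are pairwise orthogonal. Each has squared norm at most $2q^2$.

Let $\mathbf a_\xi$ be the restriction of $a'$ to the products with first coordinate $\xi$, so that $\|\mathbf a_\xi\|^2\le2q^2\tau^2$. Put
$$D_\xi(y)=\frac{\langle\mathbf a_\xi,\mathbf e_y\rangle}{2q^2\tau}.$$
Bessel's inequality gives $\sum_yD_\xi(y)^2\le1$ for each $\xi$. Hence the set $\mathcal P=\{(\xi,y):D_\xi(y)\ge\gamma\}$, which we can compute directly, has at most $q/\gamma^2$ points.

The left side of (14) equals $2q^2\tau\sum_\xi D_\xi(f_z(\xi))$. Therefore $\sum_\xi D_\xi(f_z(\xi))>2\gamma q$. Each term is at most $1$, so the graph of $f_z$ contains more than $\gamma q$ points of $\mathcal P$. By the choice of $q$,
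$$\gamma q\ge\sqrt{\nu q}/\gamma\ge\sqrt{\nu|\mathcal P|}.$$
The Guruswami–Sudan algorithm thus lists all required polynomials $f_z$ in polynomial time. The oracle returns the heaviest set among the best basic set and the listed sets $T_z$ for which $z$ satisfies the formula. ■
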